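# Deconfounding by Heterogeneity: Nonparametric Identification and Rate-Optimal Distributed Estimation for Multi-Site Data with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** When every site of a multi-site study has its own hidden confounders, spectral deconfounding needs them to be pervasive and to enter the response additively. We show that differences between sites can replace both requirements. The response is an unknown function of the predictors and a scalar disturbance, increasing in the latter. This covers quantile regression and frailty survival models. Each site is confounded along an unknown subspace, and the subspaces obey a majority rule that three sites in general position satisfy. We prove that the data determine the causal function up to a linear index on a transformed scale. We also give a condition for exact identification, which is necessary when the predictors sufficiently outnumber the confounded directions. The only obstruction is confounding that is exactly linear, on scales shared among the sites. In its absence, the causal function is Lipschitz in the observed conditional distributions. In fixed dimension, a one-round distributed estimator therefore attains the optimal nonparametric rate of an unconfounded study. No instrument, proxy, sparsity or unconfounded site is needed.

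*Key words and phrases:* Distributed estimation, heterogeneous hidden confounders, majority voting, nonparametric identification, quantile regression.

## 1. Introduction

Observational studies are often run at several centers, each with its own equipment, batches and recruitment. The causal mechanism may be common to the centers while the unmeasured factors that distort it differ. No center can then serve as an unconfounded reference, and averaging local fits gives an average of biased answers.

Li et al. (2026) study this situation in a sparse linear model. They remove confounding within each site by spectral transformation, select predictors by majority voting, and aggregate. Their confounders must be pervasive, and heterogeneity is a difficulty that their method tolerates. They leave open the extension to quantile, survival and generalized linear models. This suggests a more basic question. Can heterogeneity itself remove the confounding, with no parametric model for the response?

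Within one site, spectral methods treat linear models (Ćevid et al., 2020; Guo et al., 2022) and nonlinear mean functions with additive confounding (Scheidegger et al., 2023; Nava et al., 2026). They rely on confounding that becomes dense as the dimension grows. Wang and Blei (2019) proposed adjusting for factors fitted to the predictors, but D'Amour (2019) showed that a factor model alone does not identify causal effects nonparametrically. Miao et al. (2023) restore identification through auxiliary variables or null treatments, together with an identified model for the predictors and confounders. Instrumental variables also give nonparametric identification (Chernozhukov and Hansen, 2005), but generally lead to ill-posed problems whose rates can be logarithmic (Chen and Reiss, 2011).

With several sites, the causal Dantzig of Rothenhäusler et al. (2019) requires the confounding to be stable. The closest work lets it change. Roquero Gimenez and Zou (2020) and Schur et al. (2026) recover linear coefficients from such changes, and Karlsson and Krijthe (2023) use them to detect confounding. Misaligned subspaces also separate shared from site-specific factors (Shi and Al Kontar, 2024; Yang and Ma, 2025; Gu et al., 2026). We know of no result that identifies a nonparametric, nonseparable causal function when every site is confounded in unknown directions.

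We obtain three such results. First, heterogeneity removes all confounding except a linear index, so the infinite-dimensional ambiguity present at each site becomes finite-dimensional. Second, we characterize when this last ambiguity is absent. The linear Gaussian model is exceptional: it is not identified, whereas the fully nonparametric model with, for example, finitely many hidden batches at each site is. Third, under the identification condition the inverse problem is well posed, and confounding does not slow the rate of estimation.

Several ingredients are borrowed. The monotone response model is that of Matzkin (2003). Conditioning on a sufficient statistic for a latent variable follows Stefanski and Carroll (1987), and the statistic acts as a control variable (Imbens and Newey, 2009), although here it is unknown. Torgovitsky (2015) and D'Haultfœuille and Février (2015) chain unconfounded comparisons generated by an observed discrete instrument. Our majority rule is a subspace version of the 50% rule of Kang et al. (2016), with dimension counts like those in Bennett et al. (2008). Eliminating unknown functions by differencing comes from the Darmois–Skitovich theorem (Kagan et al., 1973), and Lemma 4 is an inequality of the type of Whitney (1957).

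Section 2 gives the model, Section 3 the method, and Section 4 the theory. Section 5 concludes, and all proofs follow it.

## 2. Model and notation

### 2.1 Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the supremum norm. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. The closed ball of radius $r$ about the origin of $\mathbb R^p$ is $\mathbb B_r$, and $\mathbb B=\mathbb B_1$. We write $g_x=g(x,\cdot)$. An *arrangement* is a $K$-tuple of subspaces. Arrangements converge when their projectors do.

### 2.2 Model description

Let $\mathcal X\subseteq\mathbb R^p$ be open and convex with $0\in\mathcal X$, and let $\mathcal Y$ be an open interval. A *mechanism* is a $C^2$ map $g:\mathcal X\times\mathcal Y\to\mathcal Y$ such that $\partial_ug>0$, each $g_x$ is onto, and $g_0$ is the identity. At sites $k=1,\dots,K$ we observe $(X,Y)$, where

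$$
Y=g(X,U)\qquad\text{whenever }X\in\mathcal X. \tag{2.1}
$$

The mechanism is common to the sites, and the joint law of $(X,U)$ is site-specific. The potential response at $x$ is $g(x,U)$, so $U$ is the potential response at $0$. Knowing $g$ gives all potential responses of every subject with $X\in\mathcal X$.

The model of Li et al. (2026) has $g(x,u)=x^{\mathrm T}\beta+u$ and $U=\phi_k^{\mathrm T}H+\xi$, where $H$ is the hidden confounder. Structural quantile regression also has the form (2.1). So does a survival model with cumulative hazard $\Lambda(y,x)\exp(\phi_k^{\mathrm T}H)$, for which $g$ solves $\Lambda\{g(x,u),x\}=\Lambda(u,0)$.

Let $F_k(y\mid x)$ be the conditional distribution function of $Y$ at site $k$. Define

$$
G_k(u\mid x)=F_k\{g(x,u)\mid x\},\qquad b_k(x,u)=-\frac{\nabla_xG_k(u\mid x)}{\partial_uG_k(u\mid x)},\qquad \mathcal U_k=\operatorname{span}_{x,u}\,b_k(x,u). \tag{2.2}
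$$

Thus $G_k$ is the conditional distribution function of $U$, and the *bias* $b_k$ is the slope of its conditional quantiles. We call $\mathcal U_k$ the *confounded subspace*. The conditional law of $U$ depends on $x$ only through $P_{\mathcal U_k}x$.

The leading example is the factor model

$$
X=\Psi_k^{\mathrm T}H+E,\qquad E\sim\mathcal N(0,\Sigma_k)\text{ independent of }(H,U), \tag{2.3}
$$

where $\Sigma_k$ is positive definite and $H\in\mathbb R^{q_k}$ has identity covariance. The joint law of $(H,U)$ is otherwise unrestricted. By Bayes' formula, its conditional law given $X=x$ depends only on $\Psi_k\Sigma_k^{-1}x$. Hence $\mathcal U_k$ lies in the column space of $\Sigma_k^{-1}\Psi_k^{\mathrm T}$, however weak or sparse the loadings are. The same argument applies to exponential-family factor models with linear natural statistic. In the linear model with jointly Gaussian variables, $b_k$ is the constant perturbation vector $b^{(k)}$ of Li et al. (2026).

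Unless we invoke (2.3), the law of $X$ is left unrestricted.

## 3. Deconfounding by heterogeneity

### 3.1 Majority voting over directions

Every mechanism fits the data, because (2.2) supplies matching laws for $U$. Different mechanisms, however, imply different confounded subspaces. We require these to be heterogeneous.

**Definition 1.** Subspaces $\mathcal V_1,\dots,\mathcal V_K$ of a vector space obey the *strict majority rule* if

$$
\sum_{k=1}^K\dim(\mathcal W\cap\mathcal V_k)<\frac K2\dim\mathcal W \tag{3.1}
$$

for every nonzero finite-dimensional subspace $\mathcal W$. They obey the *weak majority rule* if (3.1) holds with $\le$. A mechanism is *admissible* if its subspaces (2.2) obey the strict rule. It is *identified* if it is the only admissible mechanism for the given $F_1,\dots,F_K$.

For a line $\mathcal W$, (3.1) says that fewer than half of the sites are confounded along it. The strict rule holds if $K\ge3$ and every three of the subspaces have a direct sum, since the left side is then at most $(K/3)\dim\mathcal W$. This is the generic situation when their dimensions are at most $p/3$. Every predictor may still be confounded at every site.

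The other objects we need are the *linear shapes* of site $k$,

$$
\mathcal L_k=\{c^{\mathrm T}b_k:\ c\in\mathbb R^p\text{ and }c^{\mathrm T}b_k(x,u)\text{ does not depend on }x\}.
$$

This is a space of functions of $u$, of dimension at most $\dim\mathcal U_k$. If $c^{\mathrm T}b_k=1/\rho'(u)$, then moving $x$ by $tc$ translates the conditional law of $\rho(U)$ by exactly $t$. A nonzero linear shape thus describes confounding that is exactly linear on some scale.

Three sites show the idea. Suppose that $\mathcal U_1,\mathcal U_2,\mathcal U_3$ have a direct sum and that no two sites share a nonzero linear shape. At $y=g(x,u)$, the observable quantile slope is

$$
D_k=-\nabla_xF_k/\partial_yF_k=\nabla_xg+(\partial_ug)\,b_k .
$$

Say that sites $k$ and $l$ agree on a direction $c$ if $c^{\mathrm T}D_k\equiv c^{\mathrm T}D_l$. Then $c^{\mathrm T}b_k=c^{\mathrm T}b_l$, and the $x$-gradient of this function lies in $\mathcal U_k\cap\mathcal U_l=\{0\}$. It is a shared linear shape, hence zero. So a slope on which two sites agree is causal. The sites agree on $(\mathcal U_k+\mathcal U_l)^\perp$, and these three spaces span $\mathbb R^p$. Voting over directions therefore recovers the whole causal gradient.

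### 3.2 Distributed estimation

The general estimator enforces the majority rule without differentiating the data. Take $\mathcal X$ to be the interior of $\mathbb B$ and $\mathcal Y=(0,1)$. Observations with $X\notin\mathcal X$ are discarded, which leaves the conditional laws unchanged.

Fix $\alpha>2$, $L\ge2$, and a compact set $\mathcal A$ of arrangements obeying the strict rule. One choice is the set where $\|K^{-1}\sum_kP_{\mathcal V_k}\|\le\eta$, for some $\eta<1/2$. It obeys the rule because $\dim(\mathcal W\cap\mathcal V)\le\operatorname{tr}(P_{\mathcal W}P_{\mathcal V})$.

Let $\mathcal M$ consist of the pairs $(g,G)$, with $G=(G_1,\dots,G_K)$, such that:

- $g$ and the $G_k$ have $\alpha$-Hölder norm at most $L$ on $\mathbb B\times[0,1]$;
- $\partial_ug\ge1/L$ and $\partial_uG_k\ge1/L$;
- $\mathcal U_k\subseteq\mathcal V_k$ for all $k$, for some arrangement $(\mathcal V_k)\in\mathcal A$.

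The Hölder norm is the largest of the supremum norms of the derivatives of order less than $\alpha$ and the Hölder constants of the highest ones. The class $\mathcal M$ is compact in $C^2$.

**Step 1. Local estimation.** Site $k$ computes an ordinary estimator $\hat F_k$ of its conditional distribution function, ignoring confounding, and sends it to the center.

**Step 2. Aggregation.** The center computes

$$
(\hat g,\hat G)\in\operatorname*{arg\,min}_{(g,G)\in\mathcal M}\ \max_k\ \sup_{x,y}\big|G_k\{g_x^{-1}(y)\mid x\}-\hat F_k(y\mid x)\big|. \tag{3.2}
$$

**Remark 1.** Li et al. (2026) deconfound locally and then vote. Here the local fits remain biased, and the comparison between sites removes the bias. No factor model is fitted, and the numbers of confounders are not inputs.

## 4. Theoretical properties

### 4.1 Identification

**Assumption 1.** *Each $F_k$ is $C^2$ on $\mathcal X\times\mathcal Y$, with $\partial_yF_k>0$.*

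**Assumption 2.** *The true mechanism $g$ is admissible.*

**Remark 2.** The strict inequality in (3.1) cannot be relaxed. Suppose half of the sites have conditional law $F_1$ and half have $F_2$. For $j=1,2$, the mechanism $F_j^{-1}\{F_j(u\mid0)\mid x\}$ makes half of the sites unconfounded, so its subspaces obey the weak rule. The data cannot decide between these two mechanisms. In particular, two sites are not enough.

Our first theorem describes all the ambiguity that heterogeneity can leave.

**Theorem 1.** *Under Assumptions 1–2, let $\tilde g$ be any admissible mechanism. There is a function $w:\mathcal Y\to\mathbb R^p$, with coordinates in $\mathcal L_1+\dots+\mathcal L_K$, such that the following hold.*

*(i) If $w(u)=0$, then $\tilde g(\cdot,u)=g(\cdot,u)$.*

*(ii) On each component interval $I$ of $\{w\ne0\}$, we have $w=\delta/\rho'$ for a vector $\delta$ and an increasing diffeomorphism $\rho:I\to\mathbb R$, and*

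$$
\tilde g(x,u)=g\big[x,\rho^{-1}\{\rho(u)+\delta^{\mathrm T}x\}\big],\qquad x\in\mathcal X,\ u\in I .
$$

The admissible mechanisms are therefore indexed by a subset of a finite-dimensional space. The next theorem determines when that subset is a point.

**Theorem 2.** *Let Assumptions 1–2 hold.*

*(i) If $\mathcal L_1,\dots,\mathcal L_K$ obey the weak majority rule, then $g$ is identified.*

*(ii) If they do not, and $p\ge\dim(\sum_k\mathcal U_k)+2\max_k\dim\mathcal U_k$, then infinitely many mechanisms are admissible.*

The condition in (i) holds if $\mathcal L_k=\{0\}$ at half or more of the sites. It also holds if no two sites share a nonzero linear shape, and for $K=3$ it is equivalent to this.

**Remark 3.** In the linear Gaussian model with every site confounded, each $\mathcal L_k$ is the space of constants. Replacing $\beta$ by $\beta+\delta$ replaces $b_k$ by $b_k-\delta$, which preserves the strict rule for small $\delta$. This model needs further information, such as the pervasiveness and sparsity used by Li et al. (2026). Theorem 1 shows that every failure of identification has this linear form.

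In the factor model, there are two simple routes to exact identification.

**Corollary 1.** *Let Assumption 1 and (2.3) hold, and let the column spaces of $\Sigma_k^{-1}\Psi_k^{\mathrm T}$ obey the strict rule.*

*(i) Suppose that, at half or more of the sites, some finite measure $\mu_k$ satisfies $\mathsf P_k(U\in J\mid H=h)\le\mu_k(J)$ for all $h$ and all intervals $J$. Then $\mathcal L_k=\{0\}$ at those sites, and $g$ is identified.*

*(ii) Suppose instead that the $\Sigma_k$ are equal but unknown. Then any two such models with the same observed laws have the same mechanism.*

The condition in (i) holds when $H$ takes finitely many values. It also holds when the density of $U$ given $H$ is at most $\Gamma$ times its marginal density, for some finite and unknown $\Gamma$. In sensitivity analysis, restrictions of this kind yield bounds that widen with $\Gamma$. Across heterogeneous sites they yield point identification.

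The confounded directions may also vary with $x$. Put

$$
\mathcal U_k(x)=\operatorname{span}_u\,b_k(x,u),\qquad \mathcal S_k(x)=\{c^{\mathrm T}b_k(x,\cdot):c\in\mathbb R^p\}.
$$

Call a mechanism *pointwise admissible* if its spaces $\mathcal U_k(x)$ obey the strict rule for almost every $x$.

**Theorem 3.** *Under Assumption 1, suppose that $g$ is pointwise admissible and that the $\mathcal S_k(x)$ obey the weak rule for almost every $x$. Then no other mechanism is pointwise admissible.*

This result needs neither linear loadings nor Gaussian errors. For example, let $H$ be a hidden binary batch label, with $X$ and $U$ independent given $H$ and otherwise arbitrary smooth laws. Then

$$
G_k(u\mid x)=\pi_k(x)G_{k1}(u)+\{1-\pi_k(x)\}G_{k0}(u).
$$

Three sites identify $g$ if, for almost every $x$, the gradients $\nabla\pi_k(x)$ are linearly independent and no two of the functions $(G_{k1}-G_{k0})/\partial_uG_k(\cdot\mid x)$ are proportional.

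### 4.2 Properties of the distributed estimator

The condition that gives identification also gives Lipschitz stability.

**Theorem 4.** *Let $(g,G)\in\mathcal M$, and let $\mathcal L_1,\dots,\mathcal L_K$ obey the weak rule. There is a constant $C$, depending only on $G$ and $\mathcal M$, such that every $(\tilde g,\tilde G)\in\mathcal M$, with observed laws $\tilde F_k$, satisfies*

$$
\|\tilde g-g\|_\infty\le C\max_k\|\tilde F_k-F_k\|_\infty .
$$

*Consequently, the estimator (3.2) satisfies $\|\hat g-g\|_\infty\le2C\max_k\|\hat F_k-F_k\|_\infty$.*

Thus $\hat g$ inherits the rate of any local estimators, including the parametric rate when parametric local models are correct.

**Assumption 3.** *The sites hold independent i.i.d. samples of sizes $n_k\asymp N$, with $p$ and $K$ fixed. At each site, the density of $X$ is bounded above and away from zero on $\mathbb B$.*

**Corollary 2.** *Let Assumption 3 hold, and put $r_N=(\log N/N)^{\alpha/(2\alpha+p)}$. Use in Step 1 the local polynomial estimators of Section S5. For every $G$ as in Theorem 4,*

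$$
\sup_{g:(g,G)\in\mathcal M}\mathsf E\|\hat g-g\|_\infty\lesssim r_N,\qquad
\inf_{\check g}\ \sup_{g:(g,G)\in\mathcal M}\mathsf E\|\check g-g\|_\infty\gtrsim r_N .
$$

*The infimum includes estimators that use the pooled data and know $G$.*

This is the optimal rate for nonparametric regression without confounding (Stone, 1982). The constant in the upper bound depends on $G$, as it must, since $G$ can be close to a model that is not identified.

### 4.3 Discrete responses

For counts and binary responses we use means. Suppose $\mathsf E_k(Y\mid X,H)$ equals $f(X)+a_k(H)$, or $e^{f(X)}a_k(H)$ with $a_k>0$. Let $m_k(x)$ be $\mathsf E_k(Y\mid X=x)$ in the first case and its logarithm in the second. Under (2.3), with $\mathcal V_k$ the column space of $\Sigma_k^{-1}\Psi_k^{\mathrm T}$,

$$
m_k=f+h_k,\qquad h_k\text{ constant along }\mathcal V_k^\perp. \tag{4.1}
$$

**Proposition 1.** *(i) Any two continuous models (4.1) on $\mathbb B$, with arrangements in $\mathcal A$, satisfy*

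$$
\min_{\ell\text{ affine}}\|\tilde f-f-\ell\|_\infty\le C\max_k\|\tilde m_k-m_k\|_\infty,
$$

*where $C$ depends only on $\mathcal A$. If $\tilde m_k=m_k$ for all $k$, then $\tilde f-f$ is constant, unless more than half of the $h_k$ have a constant nonzero derivative in some direction.*

*(ii) Let (2.3) hold with a common unknown $\Sigma$, and let the $\mathcal V_k$ obey the strict rule. Suppose $\mathsf E_k(Y\mid X=x)=M_k\{f(x),P_{\mathcal V_k}x\}$, where $f$ and $M_k$ are unknown and differentiable and $\partial_1M_k>0$. Then $\nabla f(x)$ is determined up to a positive factor at each $x$.*

The bound in (i) is uniform over the strength and form of the confounding. Part (ii) covers logistic and probit models with linear predictor $f(X)+\phi_k^{\mathrm T}H$. When $f(x)=x^{\mathrm T}\beta$, it identifies $\beta$ up to scale, and hence its support and signs.

## 5. Conclusion

Heterogeneous hidden confounders are a source of identification. Under a majority rule on the confounded subspaces, a nonparametric monotone mechanism is determined up to a linear index. A second majority rule decides whether that ambiguity is present. When the second rule holds, the mechanism can be estimated at the rate of an unconfounded study.

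The results have limits. They require a common monotone mechanism, or one of the mean models of Section 4.3, and confounding that acts through a low-dimensional function of the predictors. A continuous confounder with general non-Gaussian idiosyncratic errors need not act in this way. The identification theorems allow any dimension, but the rates are for fixed $p$ and $K$. We make no claim that (3.2) can be computed efficiently. Fast algorithms and high-dimensional versions of Theorem 4 remain open.

## Supplementary Materials

### S1. Preliminary lemmas

Both majority rules are preserved when the subspaces are shrunk or mapped by a common invertible linear map. Under the strict rule, no nonzero vector lies in half or more of the subspaces.

**Lemma 1.** *Let $T:\mathbb R^p\to\mathcal Z$ be linear. Let $\mathcal V_k\subseteq\mathbb R^p$ obey the strict rule, and let $\mathcal S_k\subseteq\mathcal Z$ obey the weak rule. If $T(\mathcal V_k^\perp)\subseteq\mathcal S_k$ for all $k$, then $T=0$.*

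*Proof.* Suppose $T$ has rank $r>0$, and put $\mathcal W=(\ker T)^\perp$. Then

$$
\dim T(\mathcal V_k^\perp)=\dim(\mathcal V_k^\perp+\mathcal W^\perp)-\dim\mathcal W^\perp=r-\dim(\mathcal W\cap\mathcal V_k).
$$

Hence $r\le\dim(\mathcal W\cap\mathcal V_k)+\dim(\operatorname{im}T\cap\mathcal S_k)$. Summing over $k$ gives $Kr<Kr$, a contradiction. ∎

**Lemma 2.** *(i) The strict rule is an open condition on arrangements. (ii) If $\mathcal V_k\subseteq\mathcal E^\perp$ and $\mathcal N_k\subseteq\mathcal E$ both obey the strict rule, so do the spaces $\mathcal V_k\oplus\mathcal N_k$.*

*Proof.* (i) Take a convergent sequence of arrangements that violate the rule. Along a subsequence, the violating subspaces have a fixed dimension and converge. Dimensions of intersections cannot decrease in the limit, so the limit also violates the rule.

(ii) Put $\mathcal W_0=\mathcal W\cap\mathcal E^\perp$ and $\mathcal W_1=P_{\mathcal E}\mathcal W$. Their dimensions add to $\dim\mathcal W$. Applying rank–nullity to $P_{\mathcal E}$ gives

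$$
\dim\{\mathcal W\cap(\mathcal V_k\oplus\mathcal N_k)\}\le\dim(\mathcal W_0\cap\mathcal V_k)+\dim(\mathcal W_1\cap\mathcal N_k).
$$

Now sum over $k$. ∎

**Lemma 3.** *Let $\sigma=c^{\mathrm T}b_k\in\mathcal L_k$. The equation $\dot u=\sigma(u)$ has a flow $\theta_t$ on $\mathcal Y$, defined for all real $t$ and $C^2$ in $(t,u)$. It satisfies*

$$
G_k(\theta_tu\mid x+tc)=G_k(u\mid x),\qquad x,\ x+tc\in\mathcal X. \tag{S.1}
$$

*Moreover, $\sigma_1\sigma_2'=\sigma_2\sigma_1'$ for all $\sigma_1,\sigma_2\in\mathcal L_k$.*

*Proof.* Implicit differentiation shows that $t\mapsto G_k^{-1}\{G_k(u\mid x)\mid x+tc\}$ solves the equation. Solutions are unique because $\sigma$ is $C^1$, and (S.1) follows. Taking $x=0$ gives a $C^2$ flow on a time interval that does not depend on $u$. Composition extends it to all times.

If $\sigma_i=c_i^{\mathrm T}b_k$, the vector fields $c_i^{\mathrm T}\nabla_x+\sigma_i\partial_u$ annihilate $G_k$. So does their commutator $(\sigma_1\sigma_2'-\sigma_2\sigma_1')\partial_u$. Since $\partial_uG_k>0$, its coefficient vanishes. ∎

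### S2. Proofs of Theorems 1–3

For any second mechanism $\tilde g$, put

$$
\Phi(x,u)=\tilde g_x^{-1}\{g(x,u)\},\qquad w=-\nabla_x\Phi/\partial_u\Phi .
$$

The map $\Phi$ is $C^2$ and $\Phi_0$ is the identity, so $\tilde g=g$ if and only if $w\equiv0$. Differentiating $G_k(u\mid x)=\tilde G_k\{\Phi(x,u)\mid x\}$ gives

$$
b_k(x,u)-w(x,u)=\tilde b_k\{x,\Phi(x,u)\}\big/\partial_u\Phi(x,u). \tag{S.2}
$$

Thus the values of $b_k-w$ span $\tilde{\mathcal U}_k$, and its values at a fixed $x$ span $\tilde{\mathcal U}_k(x)$.

**Proof of Theorem 1.** By (S.2),

$$
c^{\mathrm T}w\equiv c^{\mathrm T}b_k\qquad\text{for all }c\perp\tilde{\mathcal U}_k. \tag{S.3}
$$

The function $G_k$, and hence $b_k$, is constant along $\mathcal U_k^\perp$. Therefore $\nabla_x(c^{\mathrm T}b_k)\in\mathcal U_k$. At any fixed $(x,u)$, the linear map $c\mapsto\nabla_x(c^{\mathrm T}w)$ thus sends $\tilde{\mathcal U}_k^\perp$ into $\mathcal U_k$ for every $k$. By Lemma 1 it is zero. So $w$ depends on $u$ alone, and (S.3) gives

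$$
c^{\mathrm T}w\in\mathcal L_k\qquad\text{for all }c\perp\tilde{\mathcal U}_k. \tag{S.4}
$$

The spaces $\tilde{\mathcal U}_k^\perp$ span $\mathbb R^p$, so the coordinates of $w$ lie in $\sum_k\mathcal L_k$.

The fields $\partial_{x_j}+w_j(u)\partial_u$ annihilate $\Phi$. Their commutators give $w_iw_j'=w_jw_i'$, so $w'$ is parallel to $w$ wherever $w\ne0$. On a component $I$ of $\{w\ne0\}$, the unit vector $\delta=w/\|w\|$ is therefore constant. Define $\rho$ on $I$ by $\rho'=1/\|w\|$.

For $0\le t\le1$, the curve $u(t)=\Phi_{tx}^{-1}(u_0)$ solves $\dot u=x^{\mathrm T}w(u)$. By uniqueness, it is constant if $w(u_0)=0$, and it stays in $I$ if $u_0\in I$. In the second case, $\rho\{u(1)\}=\rho(u_0)+\delta^{\mathrm T}x$. This holds for every $x$ near $0$, so $\rho(I)$ is invariant under small translations and equals $\mathbb R$. Finally, $\tilde g(x,u_0)=g\{x,u(1)\}$. ∎

**Proof of Theorem 2.** For (i), apply Lemma 1 to the map $c\mapsto c^{\mathrm T}w$, using (S.4).

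For (ii), let $\mathcal Z$ be a space of functions of least dimension $d$ such that

$$
\sum_k\dim(\mathcal Z\cap\mathcal L_k)>Kd/2 .
$$

Then $d<2\max_k\dim\mathcal U_k$. By minimality, the spaces $\mathcal Z\cap\mathcal L_k$ span $\mathcal Z$. Choose a basis $\sigma=(\sigma_1,\dots,\sigma_d)^{\mathrm T}$ from their union, and put

$$
\mathcal Z_k=\{z\in\mathbb R^d:z^{\mathrm T}\sigma\in\mathcal L_k\},\qquad\mathcal N_k=\mathcal Z_k^\perp\subseteq\mathbb R^d .
$$

*The $\mathcal N_k$ obey the strict rule.* For a nonzero $\mathcal W\subseteq\mathbb R^d$,

$$
\dim(\mathcal W\cap\mathcal N_k)=\dim\mathcal W-\dim\mathcal Z_k+\dim(\mathcal W^\perp\cap\mathcal Z_k).
$$

We have $\sum_k\dim\mathcal Z_k>Kd/2$, while minimality gives $\sum_k\dim(\mathcal W^\perp\cap\mathcal Z_k)\le K(d-\dim\mathcal W)/2$. Summing the display yields (3.1).

*The flows commute.* Fix $u$ and let $T=\sigma\sigma'^{\mathrm T}-\sigma'\sigma^{\mathrm T}$. By Lemma 3, $z^{\mathrm T}Tz'=0$ for $z,z'\in\mathcal Z_k$. Thus $T(\mathcal N_k^\perp)\subseteq\mathcal N_k$, and Lemma 1 gives $T=0$. The complete flows $\theta^1,\dots,\theta^d$ of $\sigma_1,\dots,\sigma_d$ therefore commute.

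*Construction of the alternatives.* By the dimension condition, we may rotate coordinates so that the first $d$ axes are orthogonal to all $\mathcal U_k$. Identify their span with $\mathbb R^d$. Define

$$
\tilde g_x=g_x\circ\theta^1_{\epsilon x_1}\circ\dots\circ\theta^d_{\epsilon x_d}.
$$

This is a mechanism. Because the flows commute, its associated function is $w=\epsilon\sigma$.

Take an orthonormal basis $(z_i)$ of $\mathcal Z_k$, and vectors $c_i\in\mathcal U_k$ with $z_i^{\mathrm T}\sigma=c_i^{\mathrm T}b_k$. The matrix $C_k=\sum_iz_ic_i^{\mathrm T}$ satisfies $C_kb_k=P_{\mathcal Z_k}\sigma$ and $C_k\mathcal N_k=\{0\}$. Hence

$$
b_k-w=(I-\epsilon C_k)b_k-\epsilon P_{\mathcal N_k}\sigma\in(I-\epsilon C_k)(\mathcal U_k\oplus\mathcal N_k).
$$

By Lemma 2, the spaces on the right obey the strict rule for small $\epsilon$. By (S.2), they contain the $\tilde{\mathcal U}_k$. Distinct small values of $\epsilon$ thus give distinct admissible mechanisms. ∎

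**Proof of Theorem 3.** Let $\tilde g$ be pointwise admissible. By (S.2), the map $c\mapsto c^{\mathrm T}w(x,\cdot)$ sends $\tilde{\mathcal U}_k(x)^\perp$ into $\mathcal S_k(x)$. Lemma 1 gives $w(x,\cdot)=0$ for almost every $x$, and continuity gives $w\equiv0$. ∎

### S3. Proof of Corollary 1

(i) Suppose that $\sigma=c^{\mathrm T}b_k\in\mathcal L_k$ is nonzero at one of the specified sites. Changing the sign of $c$ if necessary, choose $u$ with $\sigma(u)>0$.

Under (2.3), $G_k(u\mid x)$ is a ratio of Gaussian convolutions of finite measures. It is therefore real analytic in $x$ on $\mathbb R^p$. For a fixed small $t>0$, identity (S.1) holds near $x=0$, and so holds for all $x$.

The intervals $J_j=(\theta_{jt}u,\theta_{(j+1)t}u]$, $j\ge0$, are nonempty and disjoint. Iterating (S.1) gives

$$
0<\mathsf P_k(U\in J_0\mid X=0)=\mathsf P_k(U\in J_j\mid X=jtc)\le\mu_k(J_j).
$$

The last inequality holds because $U$ and $X$ are independent given $H$. This contradicts the finiteness of $\mu_k$. Hence $\mathcal L_k=\{0\}$, and Theorem 2(i) applies.

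(ii) Since $\Sigma$ is common, the row spaces of the $\Psi_k$ obey the strict rule, and the same holds in the second model. Equality of the covariances of $X$ gives

$$
\tilde\Sigma-\Sigma=\Psi_k^{\mathrm T}\Psi_k-\tilde\Psi_k^{\mathrm T}\tilde\Psi_k .
$$

This matrix sends $\ker\tilde\Psi_k$ into the row space of $\Psi_k$, so it vanishes by Lemma 1. The two models then have the same column spaces $\mathcal V_k$ of $\Sigma^{-1}\Psi_k^{\mathrm T}$. By (S.2), $w$ takes values in $\bigcap_k\mathcal V_k=\{0\}$. ∎

### S4. Proof of Theorem 4

The proof of Theorem 1 used derivatives, which the supremum norm does not control. The next lemma replaces them by finite differences.

**Lemma 4.** *Let $(\mathcal V_k),(\tilde{\mathcal V}_k)\in\mathcal A$, and let $\psi$ be continuous on $\mathbb B$. Suppose that, for every $k$,*

$$
|\psi(x+a+c)-\psi(x+a)-\psi(x+c)+\psi(x)|\le\epsilon \tag{S.5}
$$

*whenever $a\perp\mathcal V_k$, $c\perp\tilde{\mathcal V}_k$, and the four points lie in $\mathbb B$. Then $\|\psi-\ell\|_\infty\le C\epsilon$ for some affine $\ell$, where $C$ depends only on $\mathcal A$.*

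*Proof.* Put $Q_k=I-P_{\mathcal V_k}$ and $\tilde Q_k=I-P_{\tilde{\mathcal V}_k}$. By Lemma 1, the strict rule and compactness, there is $\gamma=\gamma(\mathcal A)\in(0,1)$ such that

$$
\max_k\|Q_kT\tilde Q_k\|\ge\gamma\|T\|,\qquad\sum_{k\in J}Q_k\succeq\gamma I,\qquad\sum_{k\in J}\tilde Q_k\succeq\gamma I \tag{S.6}
$$

for all matrices $T$ and all index sets with $|J|\ge K/2$. Affine functions do not affect (S.5). We may therefore subtract a best affine approximation and assume $M:=\|\psi\|_\infty=\min_\ell\|\psi-\ell\|_\infty$.

*Smoothing.* Let $\zeta$ have a fixed smooth density supported in $\mathbb B_{1/(4K)}$. Define the commuting operators

$$
A_k\psi(x)=\mathsf E\psi(x+Q_k\zeta),\qquad\tilde A_k\psi(x)=\mathsf E\psi(x+\tilde Q_k\zeta),\qquad S=\prod_k(A_k+\tilde A_k-A_k\tilde A_k).
$$

The function $S\psi$ is defined on $\mathbb B_{1/2}$. The $k$th factor of $S$ equals $I-(I-A_k)(I-\tilde A_k)$ and has norm at most $3$. Also, $|(I-A_k)(I-\tilde A_k)\psi|\le\epsilon$ by (S.5). Telescoping gives $|S\psi-\psi|\le3^K\epsilon$ on $\mathbb B_{1/2}$.

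Each monomial in the expansion of $S$ contains $\prod_{k\in J}A_k$ or $\prod_{k\in J}\tilde A_k$ for some $|J|\ge K/2$. Consider the first case. Translating $x$ by $h$ is equivalent to translating each of the corresponding independent copies of $\zeta$ by $(\sum_{k\in J}Q_k)^{-1}h$. Derivatives in $x$ can thus be moved onto their densities. The second case is the same. By (S.6), $S\psi$ is smooth inside $\mathbb B_{1/2}$, with third derivatives bounded by $CM$.

*Interior bound.* The function $S\psi$ satisfies (S.5) on $\mathbb B_{1/2}$, with $3^K\epsilon$ in place of $\epsilon$. Take $a$ and $c$ of length $t<1/8$. Taylor's formula gives

$$
\|Q_k(\nabla^2S\psi)\tilde Q_k\|\le C(\epsilon/t^2+tM)\quad\text{on }\mathbb B_{1/4}.
$$

By (S.6), the full Hessian obeys a bound of the same form. So some affine $\ell$ satisfies $|\psi-\ell|\le C(\epsilon/t^2+tM)$ on $\mathbb B_{1/4}$.

*Extension to the boundary.* Given $x\in\mathbb B$, apply (S.6) to $T=xx^{\mathrm T}$. For some $k$, both $\|Q_kx\|$ and $\|\tilde Q_kx\|$ are at least $\gamma\|x\|$. Take $a=-Q_kx/2$ and $c=-\tilde Q_kx/2$. The three points

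$$
x+a,\qquad x+c,\qquad x+a+c=\tfrac12(P_{\mathcal V_k}x+P_{\tilde{\mathcal V}_k}x)
$$

have norm at most $\kappa\|x\|$, where $\kappa=(1-3\gamma^2/4)^{1/2}<1$. Thus (S.5) implies, for $r\le1$,

$$
\sup_{\mathbb B_r}|\psi-\ell|\le3\sup_{\mathbb B_{\kappa r}}|\psi-\ell|+\epsilon .
$$

A bounded number of iterations gives $M\le C(\epsilon/t^2+tM)$, with $C$ independent of $t$. Choose $t$ so that $Ct\le1/2$. ∎

**Proof of Theorem 4.** With $\Phi$ as in Section S2, put

$$
R(x,u)=\Phi(x,u)-u,\qquad r=\|R\|_\infty,\qquad\epsilon=\max_k\|\tilde F_k-F_k\|_\infty .
$$

Since $\|\tilde g-g\|_\infty\le Lr$, it suffices to prove $r\le C\epsilon$. Suppose this fails. Then there is a sequence of mechanisms $g$ and models $(\tilde g,\tilde G)$, with $G$ fixed, along which $r>0$ and $\epsilon/r\to0$. We suppress the sequence index. Let $(\mathcal V_k)$ and $(\tilde{\mathcal V}_k)$ be the associated arrangements in $\mathcal A$.

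*Step 1: the two models approach each other.* Because $r\le1$, we have $\epsilon\to0$. Pass to a subsequence on which all the functions converge in $C^2$ and the arrangements converge. The two limiting models are admissible and have the same observed laws. The spaces $\mathcal L_k$ depend only on $G$, so Theorem 2(i) shows that the limiting mechanisms coincide. Therefore $r\to0$ and $\|\partial_uR\|_\infty\to0$.

*Step 2: linearization.* By the definition of $\epsilon$,

$$
|G_k(u\mid x)-\tilde G_k\{\Phi(x,u)\mid x\}|\le\epsilon .
$$

Let $c\perp\tilde{\mathcal V}_k$ and $x,x+c\in\mathbb B$, and set $u'=\Phi_{x+c}^{-1}\{\Phi_x(u)\}$. Since $\tilde G_k$ is constant along $c$,

$$
|G_k(u'\mid x+c)-G_k(u\mid x)|\le2\epsilon .
$$

Moreover, $u'-u=R(x,u)-R(x+c,u')$ is at most $2r$ in absolute value. By Step 1, it equals $R(x,u)-R(x+c,u)+o(r)$. Expanding $G_k$ in its first argument gives

$$
R(x+c,u)-R(x,u)=\frac{G_k(u\mid x+c)-G_k(u\mid x)}{\partial_uG_k(u\mid x+c)}+o(r), \tag{S.7}
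$$

uniformly in $x$, $c$ and $u$.

*Step 3: $R$ is nearly linear in $x$.* The fraction in (S.7) does not change when $x$ moves by $a\perp\mathcal V_k$. Hence each $R(\cdot,u)$ satisfies (S.5), with a bound that is $o(r)$ uniformly in $u$. By Lemma 4 and $R(0,u)=0$,

$$
R(x,u)=-r\,x^{\mathrm T}v(u)+o(r) \tag{S.8}
$$

uniformly, for some $v:[0,1]\to\mathbb R^p$. The definition of $r$ forces $\sup_u\|v(u)\|\to1$.

*Step 4: the limit consists of linear shapes.* The values of $b_k$ span $\mathcal U_k$. Hence there are $t_0,c_0>0$ such that

$$
\sup_{\|x\|\le1-t_0,\ u}|d^{\mathrm T}b_k(x,u)|\ge c_0\|d\|,\qquad d\in\mathcal U_k. \tag{S.9}
$$

Fix a small $t\le t_0$. Take $c\perp\tilde{\mathcal V}_k$ with $\|c\|=t$, and put $d=P_{\mathcal U_k}c$. For $\|x\|\le1-t$, we may replace $x+c$ by $x+d$ in the fraction in (S.7). Taylor's formula and (S.8) then give

$$
d^{\mathrm T}b_k(x,u)+O(\|d\|^2)=r\,c^{\mathrm T}v(u)+o(r). \tag{S.10}
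$$

Since $\|d\|\le t$, the quadratic term is at most $c_0\|d\|/2$ when $t$ is small. So (S.9) yields $\|d\|=O(r)$.

Write $\tilde Q_k=I-P_{\tilde{\mathcal V}_k}$. We have shown that the matrices $P_{\mathcal U_k}\tilde Q_k/r$ are bounded. Pass to a subsequence on which they converge to matrices $B_k$. Dividing (S.10) by $rt$ shows that

$$
\tilde Q_kv(u)\longrightarrow B_k^{\mathrm T}b_k(x,u)\quad\text{uniformly in }u .
$$

As $t$ can be arbitrarily small, this holds for every $x\in\mathcal X$. The left side does not involve $x$, so the coordinates of the limit belong to $\mathcal L_k$.

By (S.6), $\sum_k\tilde Q_k$ is uniformly invertible. Hence $v$ converges uniformly to a function $v_\infty$, which is nonzero by Step 3. This limit satisfies $c^{\mathrm T}v_\infty\in\mathcal L_k$ whenever $c$ is orthogonal to the limit of $\tilde{\mathcal V}_k$. The limiting arrangement lies in $\mathcal A$, so Lemma 1 gives $v_\infty=0$. This contradiction proves the inequality.

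Finally, the true model is a candidate in (3.2). The fitted laws are therefore within $2\max_k\|\hat F_k-F_k\|_\infty$ of the true ones, and the bound on $\hat g$ follows. ∎

### S5. Proof of Corollary 2

*Upper bound.* Put $h=(\log N/N)^{1/(2\alpha+p)}$. Cover $\mathbb B$ by $O(h^{-p})$ cells, each the intersection of $\mathbb B$ with a ball of radius $h$ centered in $\mathbb B$. For each cell and each $y\in\{0,1/N,\dots,1\}$, regress $\mathbb I(Y\le y)$ on the polynomials in $x$ of degree less than $\alpha$. Define $\hat F_k(y\mid x)$ from one cell containing $x$ and the nearest grid value of $y$, truncated to $[0,1]$.

Each cell contains a ball of radius $h/2$. By Bernstein's inequality, with probability $1-O(N^{-1})$ every cell has of order $Nh^p$ observations, and the normalized Gram matrices of the rescaled monomials are bounded below. On this event the approximation error is $O(h^\alpha+N^{-1})$. Conditionally on the design, Hoeffding's inequality and a union bound over cells and grid values bound the stochastic error by $C\{\log N/(Nh^p)\}^{1/2}$, with probability $1-O(N^{-1})$. Thus $\mathsf E\max_k\|\hat F_k-F_k\|_\infty\lesssim r_N$, and Theorem 4 applies.

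*Lower bound.* Fix $G$ and the laws of $X$. Let $\chi$ be a smooth function supported in $\mathbb B$, with $\chi(0)=1$. Choose $M\asymp h^{-p}$ disjoint balls of radius $h$ in $\mathbb B\setminus\{0\}$, with centers $x_j$. Define

$$
g^{(0)}(x,u)=u,\qquad g^{(j)}(x,u)=u+c\,h^\alpha\chi\{(x-x_j)/h\}\,u(1-u).
$$

For small $c$, these models lie in $\mathcal M$. They are separated by at least $cr_N/4$.

The conditional densities of $Y$ under $g^{(j)}$ and $g^{(0)}$ are bounded below. They differ by $O(ch^\alpha)$ on the $j$th ball and agree elsewhere. The Kullback–Leibler divergence between the pooled samples is therefore at most $Cc^2Nh^{2\alpha+p}$, which is below $(\log M)/16$ for small $c$. By Fano's inequality, every test among these models errs with probability bounded away from zero. This gives the lower bound. ∎

### S6. Proof of Proposition 1

(i) We have $\tilde f-f=(\tilde m_k-m_k)+h_k-\tilde h_k$. The mixed difference in (S.5) annihilates both $h_k$ and $\tilde h_k$. Lemma 4 therefore applies with $\epsilon=4\max_k\|\tilde m_k-m_k\|_\infty$.

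If this quantity is zero, $\tilde f-f$ is affine, with some slope $\delta$. If $\delta\ne0$, then $\delta\notin\tilde{\mathcal V}_k$ at more than half of the sites. At each such site, choose $c\perp\tilde{\mathcal V}_k$ with $c^{\mathrm T}\delta=1$. Then $h_k$ has derivative $1$ along $c$.

(ii) As in the proof of Corollary 1(ii), two observationally equivalent models have the same $\mathcal V_k$. Fix $x$ and differentiate the two expressions for the mean. This gives $\lambda_k,\tilde\lambda_k>0$ such that

$$
\lambda_k\nabla f(x)-\tilde\lambda_k\nabla\tilde f(x)\in\mathcal V_k\qquad\text{for all }k .
$$

If the two gradients were linearly independent, their plane would meet every $\mathcal V_k$ nontrivially, contradicting (3.1). If they spanned a line without being positive multiples of each other, that line would lie in every $\mathcal V_k$, again contradicting (3.1). So both vanish, or they are positive multiples of each other. ∎
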